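# Optimal Per-Layer Learning Rates Can Cancel the Acceleration Due to Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolinski's second-order method computes one optimal learning rate per layer from a small projection of the Hessian, and applies these rates along a momentum direction. On a quadratic loss with condition number $\kappa$, momentum is normally used to reduce the number of steps from order $\kappa$ to order $\sqrt\kappa$. We show that, in the worst case, it does not do so for this method, taken in full batch and without damping or clipping.

First, we allow singular Hessians, with $\kappa$ measured on the positive eigenvalues. We compute the exact worst-case rate for every constant momentum and every number of layers $S\ge3$. The best rate is $1-(1-q)^2$, where $q=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$ is the accelerated rate. It saves less than a factor 4 over Cauchy's steepest descent. Second, on the same class, any rule that adapts a scalar momentum to past losses and inner products of gradients, without restarts, needs $\Omega(\kappa/\log\kappa)$ steps to halve the loss on some three-layer instance. This includes rules that reduce to the conjugate gradient method with one layer. Third, for constant momentum, an asymptotic rate no better than $1-O(1/\kappa)$ also occurs with a positive definite Hessian and at most four layers.

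## 1 Introduction

In [16], Wolinski splits the parameters of a model into $S$ subsets and chooses one learning rate per subset by minimizing a Taylor model of the loss. When the direction is the gradient, the resulting method lies between Cauchy's steepest descent and Newton's method. Its rate is computed in [16, Th. 1] for block-diagonal quadratics, and [16, Sec. 7] asks how far it overcomes the sensitivity of steepest descent to ill-conditioning.

The direction used in the experiments of [16] is a momentum buffer, which that theorem does not cover. Momentum is the standard remedy for ill-conditioning, so one may hope to improve the theorem to an accelerated rate. We determine how much improvement is possible.

**Main contribution: realizing a sequence of gradients.** The gradients produced by the method satisfy two scalar identities per step. We prove a converse: with nonzero momentum, every linearly independent sequence satisfying these identities is produced by the method on some three-layer convex quadratic. The Hessian of this quadratic is singular, but its positive eigenvalues are prescribed.

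**Application: exact rate with constant momentum.** On convex quadratics with $S\ge3$ layers, we obtain the worst-case rate for every momentum $\mu\in(0,1)$ (Theorem 1). Its minimum over $\mu$ is
$$1-\frac{16\,\kappa}{(\sqrt\kappa+1)^4}.$$
A separate construction gives a lower bound of the same order for positive definite Hessians (Theorem 3).

**Application: adaptive momentum.** With one layer and the Fletcher–Reeves or Polak–Ribière coefficient, the method is the conjugate gradient method (CG). We construct a singular quadratic on which splitting the parameters into three layers raises the time needed to halve the loss from $O(\sqrt\kappa)$ to $\Omega(\kappa/\log\kappa)$ (Theorem 2). So a finer partition can be polynomially slower.

**Structure of the paper.** Section 2 defines the method and reviews earlier work. Section 3 contains the realization result, which is applied in Sections 4 and 5. Section 6 treats positive definite Hessians, and Section 7 discusses limitations. The three theorems are proved in the appendices.

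## 2 Context and motivation

### 2.1 Per-layer learning rates with momentum

Let $\mathcal L(\theta)=\frac12\theta^TH\theta$, where $H\ne0$ is positive semidefinite. We denote by $\kappa(H)$ the ratio of its largest eigenvalue to its smallest positive one. The coordinates are partitioned into $S$ subsets, called *layers*, with coordinate projectors $P_1,\dots,P_S$.

**Method 1.** Let $g_t=\nabla\mathcal L(\theta_t)$, $u_0=g_0$, and $u_t=g_t+\mu_tu_{t-1}$ for $t\ge1$. The step is
$$\theta_{t+1}=\theta_t-\sum_{s=1}^S\eta_{t,s}P_su_t,\qquad \eta_t\in\arg\min_{\eta\in\mathbb R^S}\mathcal L\Big(\theta_t-\sum_s\eta_sP_su_t\Big).$$

The minimizers are the solutions of $\bar H_t\eta=\bar g_t$, where $(\bar H_t)_{ss'}=\langle P_su_t,HP_{s'}u_t\rangle$ and $(\bar g_t)_s=\langle P_su_t,g_t\rangle$. The cubic regularization of [16] vanishes on quadratics. So this is Method 1 of [16], with the momentum direction of its Appendix G. If $\bar H_t$ is singular, all minimizers give the same gradients and losses. We write $\mathcal L_t=\mathcal L(\theta_t)$.

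Without momentum, the worst-case factor by which the loss decreases is Cauchy's rate $\big(\frac{\kappa-1}{\kappa+1}\big)^2$. CG guarantees [11, Chap. 5]
$$\mathcal L_T\le4q^T\mathcal L_0,\qquad q:=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2. \tag{1}$$
The heavy-ball method attains the asymptotic rate $q$ with momentum $\mu=q$ and a single constant learning rate [12]. These facts also hold for singular $H$, since all the gradients lie in its range.

### 2.2 Known limits of momentum

**Non-quadratic losses.** Heavy ball with constant parameters is not accelerated on smooth strongly convex functions [6]. Hernanz [8] shows that, on this class, its best tuning asymptotically saves a factor 4 over gradient descent. Slow examples on the same class are known for nonlinear CG [4] and for some subspace methods [10]. Our losses are all quadratic, a class on which heavy ball and CG are accelerated.

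**Variable preconditioners.** Knyazev and Lashuk [9] slow CG down to Cauchy's rate on a quadratic by choosing a new adversarial preconditioner at each step. This is the closest result we know on quadratics. In our setting, the adversary only chooses the instance, and the varying rescaling is the one that the algorithm itself finds optimal.

**Several step sizes.** CG variants with several search directions appear in [3,7], and [3] notes that the short recurrence of CG does not carry over in general. Shea and Schmidt [15] optimize learning and momentum rates layer by layer. They observe experimentally that this sometimes helps and sometimes hurts.

### 2.3 Motivation

**Greedy steps and memory.** From a given pair $(\theta_t,u_t)$, a finer partition always gives a step that is at least as good. But this step also determines the next gradient, which then stays in the buffer. A one-step comparison therefore does not settle the rate.

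**Tools taken from earlier work.** Replacing a line search by orthogonality relations is standard in performance estimation [4,5]. Our upper bound is a frequency-domain multiplier argument, as in [1]. Rotating trajectories are used in [6] and, for Fletcher–Reeves with a bad initial direction, by Powell [13]. The new step is to realize such trajectories through the layers of a fixed quadratic, starting from $u_0=g_0$.

## 3 Realizing a sequence of gradients with three layers

Let $E$ be a Euclidean space and $A$ a symmetric operator on $E$ with spectrum in $[1/\kappa,1]$. We write $|g|_A^2=\langle g,Ag\rangle$. Given $g_0,\dots,g_T\in E$ and $\mu_1,\dots,\mu_T$, define $u_t$ as in Method 1. We call the sequence *admissible* if, for $0\le t<T$,
$$\langle g_{t+1},u_t\rangle=0, \tag{2}$$
$$\langle g_{t+1},A(g_t-g_{t+1})\rangle=0. \tag{3}$$
Direct sums of admissible sequences with the same $\mu_t$ are admissible.

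**Every run is admissible.** Suppose the positive eigenvalues of $H$ lie in $[1,\kappa]$. Let $E$ be the range of $H$ and $A$ the inverse of $H$ on $E$. Then $\mathcal L_t=\frac12|g_t|_A^2$. Optimality of $\eta_t$ means that $g_{t+1}\perp P_su_t$ for all $s$. This gives (2), and also $g_{t+1}\perp\theta_t-\theta_{t+1}$. The latter is (3), because $A(g_t-g_{t+1})$ is the projection of $\theta_t-\theta_{t+1}$ on $E$.

**Proposition 1.** *Let $g_0,\dots,g_T$ be admissible and linearly independent, with all $\mu_t\neq0$. There is a three-layer instance, whose Hessian is positive semidefinite with positive eigenvalues in $[1,\kappa]$, such that for all $t\le T$ the gradient of Method 1 is the image of $g_t$ under a fixed linear isometry, and $\mathcal L_t=\frac12|g_t|_A^2$.*

*Proof.* Put $d_t=A(g_t-g_{t+1})$ for $t<T$. The vectors $u_0,\dots,u_T$ are independent. Complete them into a basis $u_0,\dots,u_n$ of $E$, choose $d_T,\dots,d_n$ arbitrarily, and set $R_{tk}=\langle d_t,u_k\rangle$.

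Define operators $X,Y$ through the numbers $X_{tk}=\langle Xu_t,u_k\rangle$ and $Y_{tk}=\langle Yu_t,u_k\rangle$:
$$Y_{tk}=\frac{R_{tk}-R_{kt}}{t-k}\ \ (t\ne k),\qquad Y_{tt}=\frac{Y_{t,t+1}}{\mu_{t+1}}\ \ (t<T),\qquad X_{tk}=R_{tk}-tY_{tk},$$
with $Y_{tt}=0$ for $t\ge T$. Both operators are symmetric. For $t<T$,
$$(X+tY)u_t=d_t,\qquad \langle Yu_t,g_{t+1}\rangle=Y_{t,t+1}-\mu_{t+1}Y_{tt}=0 .$$
With (2) and (3), it follows that $g_{t+1}$ is orthogonal to $u_t$, $Xu_t$ and $Yu_t$.

For small $\sigma>0$, the operators
$$K_1=\tfrac13I+\sigma X,\qquad K_2=\tfrac13I+\sigma Y,\qquad K_3=\tfrac13I-\sigma(X+Y)$$
are positive definite, sum to $I$, and have the same span as $I,X,Y$. Hence there is $\eta_t\in\mathbb R^3$ such that
$$\sum_s\eta_{t,s}K_su_t=d_t,\qquad\text{and}\qquad\langle K_su_t,g_{t+1}\rangle=0\ \text{ for all }s. \tag{4}$$

Take $E^3$ as the parameter space, with one layer per factor. Define
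$$W(\theta^1,\theta^2,\theta^3)=\sum_sK_s^{1/2}\theta^s,\qquad H=W^TA^{-1}W,\qquad\theta_0=W^TAg_0.$$
Since $WW^T=I$, the map $W^T$ is an isometry, and the positive eigenvalues of $H$ are those of $A^{-1}$.

Suppose that $W\theta_k=Ag_k$ for all $k\le t$. Then the gradients so far are $W^Tg_k$, the losses are $\frac12|g_k|_A^2$, and the direction in layer $s$ is $K_s^{1/2}u_t$. By the first part of (4), the step with rates $\eta_t$ reaches a point where $W\theta=Ag_{t+1}$. By the second part, the gradient there is orthogonal to the direction in each layer. So $\eta_t$ is a minimizer, which completes the induction. ∎

**Remark 1.** Suppose that $d_t$ is never a multiple of $u_t$, as is the case in both applications below. Then every $\bar H_t$ can be made invertible. Enlarge $E$ by an orthogonal unit vector $f$ with $Af=f$, take $u_n=f$, and choose $d_n$ orthogonal to none of $u_0,\dots,u_{T-1}$. Then $\langle Yu_t,f\rangle\ne0$. So $u_t,d_t,Yu_t$ are independent, and hence so are the three vectors $K_su_t$.

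## 4 Application: exact rate with constant momentum

### 4.1 Presentation

Fix $\mu_t=\mu\in(0,1)$. For $r\in(\sqrt\mu,1)$, let
$$a=r^2-\mu^2,\qquad b=r^2-\mu,\qquad x_*=\sqrt{ab/(2\mu)}.$$
Note that $a-2\mu b=(\mu-r^2)^2+r^2(1-r^2)>0$. Define
$$\Gamma_\mu(r)=\begin{cases}\dfrac{(1+r)(r+\mu)}{(1-r)(r-\mu)}&\text{if }x_*\ge r+\mu,\\[3mm]\dfrac{(\sqrt a+\sqrt{2\mu b})^2}{r(1-r)(r-\mu)}&\text{if }r-\mu\le x_*\le r+\mu,\\[3mm]\left(\dfrac{\sqrt a+\sqrt{2\mu b}}{\sqrt a-\sqrt{2\mu b}}\right)^2&\text{if }x_*\le r-\mu.\end{cases} \tag{5}$$
This function is continuous in $(\mu,r)$. It tends to $1$ as $r\to\sqrt\mu$, and to $\infty$ as $r\to1$.

**Theorem 1.** *Let $\kappa>1$, $\mu\in(0,1)$ and $S\ge3$. Let $\Phi_T$ be the supremum of $\mathcal L_T/\mathcal L_0$ for Method 1, over all dimensions, all positive semidefinite $H$ with $\kappa(H)\le\kappa$, all partitions into $S$ layers, and all $\theta_0$ with $\mathcal L_0>0$. Then*
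$$\rho(\kappa,\mu):=\lim_{T\to\infty}\Phi_T^{1/T}=r^2,$$
*where $r$ is the largest solution of $\Gamma_\mu(r)=\kappa$ in $(\sqrt\mu,1)$. Moreover, with $q$ as in (1),*
$$\min_{0<\mu<1}\rho(\kappa,\mu)=\rho(\kappa,q)=1-(1-q)^2>\Big(\frac{\kappa-1}{\kappa+1}\Big)^8. \tag{6}$$

The proof is in Appendix A.

### 4.2 Properties

**The accelerated gap is squared.** Polyak's momentum $\mu=q$ remains optimal. But replacing his constant learning rate by optimal per-layer rates turns the gap $1-q\sim4/\sqrt\kappa$ into $(1-q)^2\sim16/\kappa$. By the last inequality in (6), one step is then worth less than four Cauchy steps, for every $\kappa$. The same limiting factor 4 appears in [8], for a different algorithm on a different class of functions.

**Moderate momentum.** For fixed $\mu$, letting $r\to1$ in (5) gives
$$\lim_{\kappa\to\infty}\kappa\,(1-\rho(\kappa,\mu))=\begin{cases}4\,\dfrac{1+\mu}{1-\mu}&\text{if }\mu\le\sqrt5-2,\\[2mm]2\big(\sqrt{1+\mu}+\sqrt{2\mu}\big)^2&\text{if }\mu\ge\sqrt5-2.\end{cases}$$
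Heavy ball, with its best constant learning rate, attains the first expression for every fixed $\mu$. For the value $\mu=0.9$ used in [16], the limit is thus about $14.8$, against $76$ for heavy ball.

**Table 1.** Steps per factor $e$ in the loss at $\kappa=10^4$, computed from the worst-case rates.

| Method | Steps |
|---|---|
| Cauchy's steepest descent | 2500 |
| Method 1, $S\ge3$, $\mu=0.9$ | 678 |
| Method 1, $S\ge3$, best $\mu$ | 650 |
| Tuned heavy ball, or CG | 25 |

## 5 Application: adaptive momentum

A *momentum rule* chooses $\mu_t\in\mathbb R$ as a function of the losses $(\mathcal L_i)_{i\le t}$ and of the inner products $(\langle g_i,g_j\rangle)_{i,j\le t}$. It may depend on $t$, on $\kappa$ and on the horizon. We say that it *does not restart* if $\mu_t\neq0$ whenever $|g_t|^2>\langle g_t,g_{t-1}\rangle$. This covers every schedule of nonzero numbers, as well as
$$\mu_t^{\rm FR}=\frac{|g_t|^2}{|g_{t-1}|^2},\qquad\mu_t^{\rm PR}=\frac{\langle g_t,g_t-g_{t-1}\rangle}{|g_{t-1}|^2},\qquad\max(\mu_t^{\rm PR},0).$$

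**Theorem 2.** *Fix a momentum rule that does not restart, $\kappa>1$ and $T\ge1$. There is a three-layer instance of dimension $O(T)$, with $H$ positive semidefinite and $\kappa(H)\le\kappa$, on which Method 1 satisfies*
$$\mathcal L_T\ge\Big(1-\frac{24\,T\,(2+\log(T+1))}{\kappa}\Big)\mathcal L_0 .$$

The proof is in Appendix B.

**A finer partition can be much slower.** Take the rule FR or PR, a large $\kappa$, and $T=\lfloor c\kappa/\log\kappa\rfloor$ with a small constant $c$. On the instance of Theorem 2, the three-layer method has not halved the loss after $T$ steps. Now keep the loss, the starting point and the rule, and merge the three layers. The method becomes CG, so by (1) it halves the loss in $O(\sqrt\kappa)$ steps.

## 6 Positive definite Hessians

Proposition 1 uses the kernel of $H$ to absorb part of each step. For constant momentum, acceleration fails even without a kernel.

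**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $\kappa>C$ and every constant momentum $\mu\in(0,1)$, there are a positive definite $H$ with $\kappa(H)\le\kappa$, a partition into at most four layers, a point $\theta_0$ and a number $c=c(\kappa,\mu)>0$ such that Method 1 satisfies*
$$\mathcal L_t\ge c\,(1-C/\kappa)^t\,\mathcal L_0>0\qquad\text{for all }t\ge0 .$$

Here a single finite-dimensional instance is slow for all time. In the main case of the proof (Appendix C), the learning rates of three layers oscillate with phases $2\pi/3$ apart. This sustains oscillations of the gradient that a constant learning rate would damp. The fourth layer is a single parameter, which only serves to initialize the buffer.

## 7 Discussion

For Method 1 on convex quadratics with at least three layers, constant momentum improves Cauchy's worst-case rate by less than a factor 4. The adaptive rules of Section 5 still need $\Omega(\kappa/\log\kappa)$ steps.

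**Scope.** These are worst-case results, and we do not claim that the slow runs are typical. Their learning rates can be large or negative, as Method 1 permits. The implementation in [16, App. G] adds minibatches, a global damping factor, averaging, and clipping of negative rates. Our theorems do not cover these additions.

**Open cases.** The upper bound of Theorem 1 holds for every $S$, but we prove that it is attained only for $S\ge3$ and with singular Hessians. The exact rate for two layers and the exact constant for positive definite Hessians remain open. We also do not know whether the logarithm in Theorem 2 is necessary.

## References

1. Boczar, R., Lessard, L., Recht, B.: Exponential convergence bounds using integral quadratic constraints. IEEE CDC (2015)
2. Bousselmi, N., Hendrickx, J.M., Glineur, F.: Interpolation conditions for linear operators and applications to performance estimation problems. SIAM J. Optim. 34 (2024)
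3. Bridson, R., Greif, C.: A multipreconditioned conjugate gradient algorithm. SIAM J. Matrix Anal. Appl. 27, 1056–1068 (2006)
4. Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530
5. de Klerk, E., Glineur, F., Taylor, A.: On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. Optim. Lett. 11 (2017)
6. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291
7. Gu, T., Liu, X., Mo, Z., Chi, X.: Multiple search direction conjugate gradient method I: methods and their propositions. Int. J. Comput. Math. 81 (2004)
8. Hernanz, M.: The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310
9. Knyazev, A.V., Lashuk, I.: Steepest descent and conjugate gradient methods with variable preconditioning. arXiv:math/0605767
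10. Kuruzov, I., Dorofeev, I., Gasnikov, A.: Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727
11. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer (2006)
12. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. 4 (1964)
13. Powell, M.J.D.: Restart procedures for the conjugate gradient method. Math. Program. 12 (1977)
14. Schnabel, R.B.: Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado (1983)
15. Shea, B., Schmidt, M.: Why line search when you can plane search? arXiv:2406.17954
16. Wolinski, P.: Gathering and exploiting higher-order information when training large structured models. arXiv:2312.03885

## A Proof of Theorem 1

Fix $r\in(\sqrt\mu,1)$. For $z\in\mathbb C$ with $|z|=r$, put $x=\operatorname{Re}z-\mu\in[-r-\mu,\,r-\mu]$. Then
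$$|z-\mu|^2=a-2\mu x>0,\qquad\operatorname{Re}z-r^2=x-b.$$
For $x\ne0$, let
$$\varphi(x)=\frac{(x-b)(a-2\mu x)}{x}=a+2\mu b-2\mu x-\frac{ab}x .$$

On $(0,r-\mu]$, the maximum $m_+$ of $\varphi$ is attained at $x_+=\min(x_*,r-\mu)$. It is positive because $b<r-\mu$. On $[-r-\mu,0)$, the minimum $m_-$ is attained at $x_-=-\min(x_*,r+\mu)$, and $m_->a+2\mu b>m_+$. We have
$$\varphi(\pm x_*)=(\sqrt a\mp\sqrt{2\mu b})^2,\quad\varphi(r-\mu)=r(1-r)(r-\mu),\quad\varphi(-r-\mu)=r(1+r)(r+\mu).$$
Therefore $\Gamma_\mu(r)=m_-/m_+$.

We show that $\Phi_T\le Cr^{2T}$ if $\Gamma_\mu(r)>\kappa$, and that $\Phi_T\ge cr^{2T}$ if $\Gamma_\mu(r)=\kappa$, with $c,C>0$ independent of $T$. The first claim of the theorem follows, since $\Gamma_\mu>\kappa$ to the right of the largest root.

### A.1 Upper bound

Suppose $\Gamma_\mu(r)>\kappa$, and choose $\tau$ with $m_+<\tau<m_-/\kappa$. Scaling $H$ does not change the iterates, so we may assume that its positive eigenvalues lie in $[1,\kappa]$.

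Take a run up to time $T$, and set $g_t=0$ for $t<0$ and for $t>T$. Extend $u_t$ by its recursion, with $u_t=0$ for $t<0$. Then (2) and (3) hold for all $t\in\mathbb Z$, except that the left side of (3) equals $-|g_0|_A^2$ at $t=-1$.

Let $G(z)=\sum_tg_tz^{-t}$. Since $r>\mu$, the sequences $(g_{t+1})_t$ and $(u_t)_t$ have transforms $zG$ and $zG/(z-\mu)$ on the circle $|z|=r$. Multiply (2) and (3) by $r^{-2t}$ and sum over $t$. Writing $\mathbb E$ for the mean over the circle, Parseval's identity gives
$$\mathbb E\Big[\frac{x}{a-2\mu x}\,|G|^2\Big]=0,\qquad\mathbb E\big[(b-x)\,|G|_A^2\big]=r^2|g_0|_A^2 .$$

Add $\tau$ times the first identity to the second. On the eigenspace of $A$ with eigenvalue $1/\lambda$, the coefficient of $|G|_A^2$ is
$$\psi(x,\lambda)=b-x+\frac{\tau\lambda x}{a-2\mu x}.$$
At $x=0$ it equals $b>0$. Otherwise it equals $x(\tau\lambda-\varphi(x))/(a-2\mu x)$, which is positive because $m_+<\tau\lambda<m_-$. By compactness, $\psi\ge\psi_0>0$ on $[-r-\mu,r-\mu]\times[1,\kappa]$. A second use of Parseval's identity gives
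$$\psi_0\sum_{t=0}^Tr^{-2t}|g_t|_A^2\le r^2|g_0|_A^2 .$$
Hence $\Phi_T\le r^{2T+2}/\psi_0$, for any number of layers.

### A.2 Lower bound

Suppose $\Gamma_\mu(r)=\kappa$. We build an admissible sequence as a direct sum of three parts.

**Two spirals.** Choose $z_\pm$ with modulus $r$ and real part $\mu+x_\pm$. In $\mathbb C^2$, seen as a real Euclidean space, let $A=\mathrm{Diag}(1,1/\kappa)$ and
$$u_t=\Big(\frac{z_+^t}{\sqrt{x_+}},\frac{z_-^t}{\sqrt{|x_-|}}\Big),\qquad g_0=u_0,\qquad g_t=u_t-\mu u_{t-1}\quad(t\ge1).$$
The left side of (2) is $r^{2t}(1-1)=0$. For $t\ge1$, the left side of (3) is $r^{2t-2}(m_+-m_-/\kappa)=0$, and $|g_t|_A^2=r^{2t-2}|g_1|_A^2>0$. Only (3) at $t=0$ may fail.

**Correction of the first step.** Add a plane with $A=\mathrm{Diag}(1,1/\kappa)$, in which $g_0=(h,h)$, $g_1=(1,-1)$, and $g_t=0$ afterwards. This plane contributes nothing to (2), and nothing to (3) for $t\ge1$. At $t=0$, it adds $h(1-1/\kappa)-(1+1/\kappa)$ to (3). A suitable $h$, independent of $T$, thus makes the sum admissible.

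**Linear independence.** Let $\gamma=\frac{\kappa-1}{2(\kappa+1)}$ and $\sigma>0$. Add planes indexed by $k=0,\dots,T$, each with $A=\mathrm{Diag}(1,1/\kappa)$. In plane $k$, set
$$g_k=\sigma\gamma^k(1,1),\qquad g_{k+1}=\sigma\gamma^{k+1}(1,-1),\qquad g_t=0\text{ otherwise}.$$
The added parts of the $g_t$ are nonzero and mutually orthogonal. So they satisfy (2), and they make the whole sequence independent. Their contribution to (3) is
$$\sigma^2\gamma^{2t+1}\big[(1-1/\kappa)-2\gamma(1+1/\kappa)\big]=0.$$

Applying Proposition 1 and letting $\sigma\to0$ gives $\Phi_T\ge cr^{2T}$ for $S=3$. For $S>3$, add layers on which the loss does not depend.

### A.3 Best momentum

Let $\Gamma^\circ_\mu(r)$ be the third expression in (5). Since $m_+\le\varphi(x_*)$ and $m_-\ge\varphi(-x_*)$, we always have $\Gamma_\mu\ge\Gamma_\mu^\circ$. Also, $\Gamma^\circ_\mu$ is a strictly increasing function of $2\mu b/a$, and it equals $\kappa$ when $2\mu b/a=q$.

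Now fix $r^2=q(2-q)=1-(1-q)^2$. For $0<\mu<r^2$, expanding gives
$$qa-2\mu b=(2-q)(\mu-q)^2. \tag{7}$$

**The value $\mu=q$.** By (7), $\Gamma_q^\circ(r)=\kappa$. The ratio $2\mu b/a$ is strictly increasing in $r$, so $\Gamma_q(r')>\kappa$ for all $r'>r$. Hence $\rho(\kappa,q)\le r^2$.

**No value does better.** If $\mu\ge r^2$, then $\rho(\kappa,\mu)>\mu\ge r^2$. For $\mu<r^2$, it suffices to prove that $\Gamma_\mu(r)\le\kappa$. The condition $x_*>r-\mu$ is equivalent to
$$p(\mu):=\mu^2+(r^2-3r)\mu+r^3>0 .$$
Since $p$ is convex and $p(0)>0>p(r^2)$, this holds on an interval $(0,\mu_1)$ with $\mu_1<r^2$. On $[\mu_1,r^2)$, we have $\Gamma_\mu(r)=\Gamma^\circ_\mu(r)\le\kappa$ by (7).

On $(0,\mu_1)$, the first two expressions in (5) both increase with $\mu$. This is clear for the first. The second equals
$$\frac1{r(1-r)}\Big(\sqrt{r+\mu}+\sqrt{\frac{2\mu(r^2-\mu)}{r-\mu}}\Big)^2,$$
and
$$\frac{d}{d\mu}\,\frac{\mu(r^2-\mu)}{r-\mu}=\frac{\mu^2-2r\mu+r^3}{(r-\mu)^2}>\frac{p(\mu)}{(r-\mu)^2}>0 .$$
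There are finitely many switches between these two cases, so continuity gives $\Gamma_\mu(r)\le\Gamma_{\mu_1}(r)\le\kappa$.

**Comparison with Cauchy's rate.** Put $v=\frac{1-q}{1+q}\in(0,1)$. Then $\big(\frac{\kappa-1}{\kappa+1}\big)^2=1-v^2$ and $q(2-q)=\frac{(1-v)(1+3v)}{(1+v)^2}$. The inequality in (6) becomes $1+3v>(1+v-v^2-v^3)^3$. It holds because
$$(1+v-v^2)^3=1+3v-5v^3+3v^5-v^6<1+3v.\qquad∎$$

## B Proof of Theorem 2

Let $\Lambda=6(2+\log(T+1))$. Let $e,f_0,\dots,f_T$ be an orthonormal basis of $E$, with $Ae=e$ and $Af_k=f_k/\kappa$. We construct gradients $g_t=s_tv_t$ with $s_t>0$ and $\langle v_t,e\rangle=1$, and we feed the rule their inner products and the losses $\frac12|g_t|_A^2$.

Write
$$n_t=|v_t|^2,\qquad\hat u_t=u_t/|u_t|,\qquad x_t=\langle\hat u_{t-1},e\rangle,$$
with $\hat u_{-1}=0$. We maintain $v_t\perp\hat u_{t-1}$, which ensures $u_t\neq0$, together with
$$\Lambda\le n_t\le(t+1)\Lambda,\qquad Z_t:=x_t^2+\frac2{n_t}\le\frac2\Lambda\Big(2+\log\frac{n_t}\Lambda\Big). \tag{8}$$
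In particular, $Z_t\le1/3$ for $t\le T$. We start from $g_0=v_0=e+\sqrt{\Lambda-1}\,f_0$, which satisfies (8).

**Choice of the next direction.** Suppose the rule has produced $u_t$. Let $\Pi$ be the projector on $\mathrm{span}(v_t,\hat u_{t-1})$, a space that contains $\hat u_t$. Put $e'=e-\Pi e$ and $p_t=\langle v_t,\hat u_t\rangle$. Then
$$x_{t+1}^2\le|\Pi e|^2=x_t^2+1/n_t\le1/3,\qquad|e'|^2\ge2/3.$$
Define
$$v_{t+1}=v_t-p_t\hat u_t+\frac{p_tx_{t+1}}{|e'|^2}\,e'+\xi_tf_{t+1}.$$
The term in $e'$ has squared norm at most $p_t^2/2$. Choose $\xi_t>0$ so that the last two terms have total squared norm $p_t^2/2+\Lambda$. Then $v_{t+1}\perp\hat u_t$, $\langle v_{t+1},e\rangle=1$, and
$$n_{t+1}=n_t-\tfrac12p_t^2+\Lambda,\qquad\langle v_t,v_{t+1}\rangle=n_t-p_t^2,\qquad|v_{t+1}-v_t|^2=\tfrac32p_t^2+\Lambda. \tag{9}$$

**The invariant is preserved.** Let $\vartheta=1-p_t^2/(2n_t)\in[\frac12,1]$. Then $n_{t+1}=\vartheta n_t+\Lambda$, which gives the first part of (8).

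We can write $\hat u_t=(p_t/n_t)v_t+c\,\hat u_{t-1}$ with $c^2=1-p_t^2/n_t$. By the Cauchy–Schwarz inequality,
$$x_{t+1}^2=\Big(\frac{p_t}{n_t}+cx_t\Big)^2\le\Big(\frac{p_t^2}{2n_t}+c^2\Big)\Big(\frac2{n_t}+x_t^2\Big)=\vartheta Z_t .$$
Put $y=n_t/\Lambda\ge1$ and $y'=n_{t+1}/\Lambda=\vartheta y+1$. Since $\log\vartheta\ge2(\vartheta-1)$ on $[\frac12,1]$,
$$\tfrac\Lambda2Z_{t+1}\le\vartheta(2+\log y)+\frac1{y'}\le2+\log(y'-1)+\frac1{y'}\le2+\log y' .$$
This is the second part of (8).

**Choice of the length.** Let $g_{t+1}$ be the $A$-orthogonal projection of $g_t$ on the line spanned by $v_{t+1}$. Then (2) and (3) hold. Since $\kappa A=I+(\kappa-1)ee^T$, (9) gives
$$\frac{s_{t+1}}{s_t}=\frac{\kappa-1+n_t-p_t^2}{\kappa-1+n_{t+1}}\in(0,1).$$
Moreover, (3) can be rewritten as
$$|g_{t+1}|^2-\langle g_{t+1},g_t\rangle=(\kappa-1)s_{t+1}(s_t-s_{t+1})>0.$$
So the rule returns $\mu_{t+1}\ne0$.

**Conclusion.** Each $g_t$ has a nonzero component on the new vector $f_t$, so the sequence is independent. Proposition 1 realizes it with the same inner products and losses. The rule therefore makes the same choices on the resulting instance.

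The relative decrease of the loss is the squared sine of the $A$-angle between $v_t$ and $v_{t+1}$. Since $v_{t+1}-v_t\perp e$ and $|v_t|_A\ge1$,
$$1-\frac{\mathcal L_{t+1}}{\mathcal L_t}\le\frac{|v_{t+1}-v_t|_A^2}{|v_t|_A^2}\le\frac{\frac32p_t^2+\Lambda}\kappa .$$
By (8) and (9), $\frac12\sum_{t<T}p_t^2=n_0-n_T+T\Lambda\le T\Lambda$. So the relative decreases sum to at most $4T\Lambda/\kappa$, and $\mathcal L_T\ge(1-4T\Lambda/\kappa)\mathcal L_0$. ∎

## C Proof of Theorem 3

### C.1 Two lemmas

A *warm run* follows Method 1, except that $u_0$ is arbitrary.

**Lemma 1.** *Consider a warm run with $\mu>0$ and $H$ positive definite, and let $\kappa'>\kappa(H)$. There is a positive definite instance with one more layer and condition number at most $\kappa'$, on which a run of Method 1 has the same losses for all $t\ge1$.*

*Proof.* Let $h$ be an eigenvalue of $H$, and $v=u_0-g_0$. Add a scalar layer $\xi$, and take the loss
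$$\mathcal L(\theta)+\tfrac h2\big(\xi+\sigma\langle v,\theta\rangle\big)^2.$$
Its Hessian tends to $\mathrm{Diag}(H,h)$ as $\sigma\to0$. Start from $(\theta_0,\xi_0)$ with $h\sigma(\xi_0+\sigma\langle v,\theta_0\rangle)=1$. The first gradient is then $(u_0,1/\sigma)$.

As long as the direction in the new layer is nonzero, a step can give $\xi$ any value. So the optimal step cancels the added square and moves $\theta$ as in the warm run. By induction, at each time $t\ge1$ the gradient is $(g_t,0)$ and the direction is $(u_t,\mu^t/\sigma)$. ∎

The next lemma uses the multiple-secant BFGS formula [14]. Exact interpolation conditions are given in [2].

**Lemma 2.** *Let $Q,\Delta$ be real matrices of the same size, such that $M=Q^T\Delta$ is symmetric positive definite. Suppose that $\Delta^T\Delta\preceq\Lambda M$ and $\ell\,Q^TQ\preceq M$, with $\ell,\Lambda>0$. Then $HQ=\Delta$ for some positive definite $H$ with $\kappa(H)\le4\Lambda/\ell+2$.*

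*Proof.* Let $\Pi$ be the projector on the range of $Q$, and set $H=\Delta M^{-1}\Delta^T+\Lambda(I-\Pi)$. Then $HQ=\Delta$. Since $\|\Delta M^{-1/2}\|^2\le\Lambda$, we have $H\preceq2\Lambda I$. For $x=Qy+x'$ with $\Pi x'=0$,
$$x^THx=|M^{1/2}y+M^{-1/2}\Delta^Tx'|^2+\Lambda|x'|^2\ge\tfrac12\,y^TMy .$$
Hence $|x|^2=|Qy|^2+|x'|^2\le(2/\ell+1/\Lambda)\,x^THx$. ∎

### C.2 Reduction to the main case

Write $\varepsilon=1-\mu$ and $r=1-\delta$. For every $\mu$ and every $\delta$ below an absolute constant, we construct a warm run with at most three layers such that
$$H\succ0,\qquad\kappa(H)\le C_0/\delta,\qquad\inf_t\ (1-C_0\delta)^{-t}\mathcal L_t>0,$$
where $C_0$ is absolute. Taking $\delta=2C_0/\kappa$ and applying Lemma 1 then proves the theorem.

In each case, we define $u_t$ for all $t\in\mathbb Z$ and set $g_t=u_t-\mu u_{t-1}$. If a coordinate of $u_t$ equals $z^t$, then the same coordinate of $g_t-g_{t+1}$ equals $J(z)z^t$, where
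$$J(z)=1+\mu-z-\mu/z.$$
Section C.3 treats the case $\varepsilon\le c_0$ and $\delta\le c_0\varepsilon$, for a small absolute constant $c_0$. In the two remaining cases one layer suffices, and (2) is checked by direct substitution.

**Case $\varepsilon<\delta/c_0$.** Take $H=I$ on $\mathbb C$, and $u_t=z^t$ with $z=\mu+i\sqrt{\mu-\mu^2}$ (compare [13]). Then $J(z)=1-\mu$, so $\theta_t=g_t$ is a warm run with learning rate $1-\mu$. It satisfies $\mathcal L_t=\mu^t\mathcal L_0\ge(1-\delta/c_0)^t\mathcal L_0$.

**Case $\varepsilon>c_0$.** Assume $\delta\le c_0/2$. Take
$$H=\mathrm{Diag}(J(r),J(-r)),\qquad u_t=\Big(\frac{r^t}{\sqrt{r-\mu}},\frac{(-r)^t}{\sqrt{r+\mu}}\Big).$$
Then $\theta_t=H^{-1}g_t$ is a warm run with learning rate $1$. It satisfies $\mathcal L_t=r^{2t}\mathcal L_0$, and
$$\kappa(H)=\frac{(1+r)(r+\mu)}{(1-r)(r-\mu)}\le\frac8{c_0\delta}.$$

### C.3 The main case

Limits below are taken as $\varepsilon\to0$ and $\delta/\varepsilon\to0$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and are valid once both quantities are at most a small enough $c_0$.

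Let $N=2n+1$ be the smallest odd integer such that $\Omega:=2\pi/N\le\sqrt{2\varepsilon}$. Thus $\varepsilon/\Omega^2\to\frac12$. Put $z_j=re^{ij\Omega}$ and $J_j=J(z_j)$. Then
$$J_0=\frac{\delta(r-\mu)}r\asymp\delta\Omega^2,\qquad J_j=J_0+\Big(r+\frac\mu r\Big)(1-\cos j\Omega)-i\Big(r-\frac\mu r\Big)\sin j\Omega .$$
For $1\le j\le n$, let $\tau_j=-\operatorname{Im}J_j/\operatorname{Re}J_j$. Uniformly in $j$, we have $\operatorname{Re}J_j\asymp|J_j|\asymp j^2\Omega^2$ and $|j\tau_j|\lesssim\Omega$. For fixed $j$, we have $j\tau_j/\Omega\to\frac12$.

**Step 1: a scalar system.** We look for positive numbers $w_j,\lambda_j$ and complex numbers $c_j=\alpha_j+i\beta_j$, for $0\le j\le n$, with $c_n=0$. They are extended by $w_{-j}=w_j$, $\lambda_{-j}=\lambda_j$ and $c_{-j-1}=c_j$, and must satisfy
$$w_j^2+c_{j-1}+\bar c_j=w_j^2J_j/\lambda_j\qquad(|j|\le n), \tag{10}$$
$$\sum_{|j|\le n}w_j^2(\operatorname{Re}z_j-\mu)=0, \tag{11}$$
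$$\sum_{j=0}^{n-1}c_j\big(r\cos((j+\tfrac12)\Omega)-\mu e^{i\Omega/2}\big)=0. \tag{12}$$
Equation (10) at $-j$ is the conjugate of (10) at $j$, so only $j\ge0$ matters.

Fix
$$w_1=w_2=1,\qquad w_j=(j!)^{-2}\ \ (j\ge3),\qquad\alpha_2=0,\qquad\alpha_j=w_jw_{j+1}\ \ (3\le j<n).$$
The numbers $\alpha_0,\alpha_1,w_0$ remain unknown. Define
$$R_j=w_j^2+\alpha_{j-1}+\alpha_j,\qquad\beta_j=-\sum_{k=j+1}^n\tau_kR_k,\qquad\lambda_j=\frac{w_j^2\operatorname{Re}J_j}{R_j}.$$
For $j\ge1$, both sides of (10) equal $R_j(1-i\tau_j)$. For $j=0$, both equal $R_0=w_0^2+2\alpha_0$. So (10) holds with $\lambda_j>0$, provided that all $R_j>0$.

Put $h_j=r\cos((j+\frac12)\Omega)-\mu\cos\frac\Omega2$ and $\nu=\mu\sin\frac\Omega2$. Equation (12) is the following affine system in $(\alpha_0,\alpha_1)$:
$$\Omega^{-2}\sum_{j\ge0}(h_j\alpha_j+\nu\beta_j)=0,\qquad\sum_{j\ge0}\Big(\alpha_j-\frac{h_j\beta_j}\nu\Big)=0 .$$
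Here $|h_j|\lesssim(j+1)^2\Omega^2$, $h_j/\Omega^2\to\frac12(1-j(j+1))$, $\nu/\Omega\to\frac12$, and $\sum_{j\ge0}\beta_j=-\sum_{k\ge1}k\tau_kR_k$. The factorial decay of $w_j$ allows dominated convergence. So the coefficients converge to those of a system equivalent to
$$\sum_{j\ge0}\alpha_j=0,\qquad\sum_{j\ge0}j(j+1)\alpha_j=-\frac12\sum_{k\ge1}R_k=-\frac12\Big(\sum_{k\ge1}w_k^2-\alpha_0\Big).$$

This limit system is nonsingular, and its solution is given by
$$\frac52\alpha_0=1+\frac12\sum_{j\ge3}w_j^2+\sum_{j\ge3}(j^2+j-2)\alpha_j,\qquad\alpha_1=-\alpha_0-\sum_{j\ge3}\alpha_j .$$
Each of these three sums is less than $10^{-3}$. So, for small $c_0$, (12) has a solution with $\alpha_0$ and $-\alpha_1$ within $10^{-2}$ of $\frac25$. Finally, (11) determines $w_0^2$, which tends to $2\sum_{j\ge1}(j^2-1)w_j^2\in[6,\infty)$.

With these values, $R_0,R_1,R_2,R_3$ are positive and of order 1. For $j\ge4$, we have $w_{j-1}=j^2w_j$, so $R_j\asymp j^2w_j^2$. It follows that
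$$\lambda_0\asymp\delta\Omega^2,\qquad\lambda_j\asymp\Omega^2\ \ (j\ne0),\qquad|c_j|\lesssim w_jw_{j+1}. \tag{13}$$
For the last bound, we used $|\beta_j|\lesssim\Omega\sum_{k>j}kw_k^2$ for $j\ge0$.

**Step 2: the three layers.** Let $(e_j)_{|j|\le n}$ be the standard basis of $\mathbb C^N$, seen as a real Euclidean space. Define
$$u_t=\sum_jw_jz_j^te_j,\qquad Ae_j=\frac{e_j}{\lambda_j},\qquad Ze_j=\frac{c_j}{w_jw_{j+1}}e_{j+1}\ \ (j<n),\qquad Ze_n=0,$$
and $Z_\phi=e^{i\phi}Z+e^{-i\phi}Z^*$. Coordinate by coordinate, (10) says that
$$(I+Z_{\Omega t})\,u_t=A(g_t-g_{t+1}). \tag{14}$$
By (11), $\langle g_{t+1},u_t\rangle=0$. Moreover, for every $\phi$,
$$\langle g_{t+1},Z_\phi u_t\rangle=r^{2t}\operatorname{Re}\Big[e^{i(\phi-\Omega t)}\sum_{j=-n}^{n-1}c_j(z_j+\bar z_{j+1}-2\mu)\Big].$$
This vanishes by (12), because $z_j+\bar z_{j+1}=2re^{-i\Omega/2}\cos((j+\frac12)\Omega)$ and the terms $j$ and $-j-1$ are equal.

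By (13), $\|Z\|\lesssim1$. Fix an absolute constant $\sigma>0$ with $2\sigma\|Z\|<1$. For $s=1,2,3$, set
$$K_s=\tfrac13\big(I+\sigma Z_{2\pi s/3}\big)\succ0,\qquad\eta_{t,s}=1+\tfrac2\sigma\cos\big(\Omega t-\tfrac{2\pi s}3\big).$$
Then $\sum_sK_s=I$ and $\sum_s\eta_{t,s}K_s=I+Z_{\Omega t}$. In the three-layer space $(\mathbb C^N)^3\cong\mathbb R^{6N}$, define
$$G_t=(K_s^{1/2}g_t)_s,\qquad U_t=(K_s^{1/2}u_t)_s,\qquad D_t=(\eta_{t,s}K_s^{1/2}u_t)_s .$$
We have $U_t=G_t+\mu U_{t-1}$, and $G_{t+1}$ is orthogonal to $U_t$ in each layer. Hence $\theta_t=H^{-1}G_t$ is a warm run for any positive definite $H$ such that
$$HD_t=G_t-G_{t+1}\qquad\text{for all }t. \tag{15}$$
Replacing $t$ by $t+N$ multiplies all these vectors by $r^N$. So it suffices to have (15) for $0\le t<N$. In that case $r^{-2t}\mathcal L_t$ is positive and periodic, which gives the required rate.

**Step 3: the Hessian.** Let $Q$ and $\Delta$ be the real matrices with columns $D_t$ and $G_t-G_{t+1}$, for $0\le t<N$. By (14), the matrix $M=Q^T\Delta$ has entries
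$$M_{tk}=\langle A(g_t-g_{t+1}),\,g_k-g_{k+1}\rangle,$$
so it is symmetric. For $y\in\mathbb R^N$, put $\hat y_j=\sum_ty_tz_j^t$, with $j$ taken modulo $N$. Then
$$y^TMy=\sum_j\frac{w_j^2|J_j|^2}{\lambda_j}|\hat y_j|^2,\qquad|\Delta y|^2=\sum_jw_j^2|J_j|^2|\hat y_j|^2 .$$
The $z_j$ are distinct, so $M$ is positive definite. By (13), $|\Delta y|^2\lesssim\Omega^2\,y^TMy$.

Multiplication by $\eta_{t,s}$ shifts the index $j$ by at most one, and $\|K_s\|\le1$. Therefore
$$|Qy|^2\le\sum_s\Big|\sum_ty_t\eta_{t,s}u_t\Big|^2\lesssim\sum_j(w_{j-1}^2+w_j^2+w_{j+1}^2)\,|\hat y_j|^2 .$$
For $0<|j|\le n$, the choice of $w_j$ gives
$$\frac{w_j^2|J_j|^2}{\lambda_j}\asymp\Omega^2j^4w_j^2\gtrsim\Omega^2(w_{j-1}^2+w_j^2+w_{j+1}^2).$$
For $j=0$, the left side is of order $\delta\Omega^2$, while $w_{-1},w_0,w_1$ are of order 1. Hence $\delta\Omega^2|Qy|^2\lesssim y^TMy$.

Lemma 2 now applies with $\Lambda\asymp\Omega^2$ and $\ell\asymp\delta\Omega^2$. It provides a positive definite $H$ that satisfies (15), with $\kappa(H)\lesssim1/\delta$. ∎
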